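# Large Oscillations in Delayed Cyclic Gene Networks: Trapezoid Balance and a Threshold for Tuning the Period

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harmonic balance estimates the profiles of a genetic oscillator from a sinusoidal approximation, and it predicts a period that is independent of the synthesis rates. We determine the profiles rigorously for oscillations of large fold change. The networks have negative cyclic feedback with Hill kinetics, any number of genes, and heterogeneous rates and delays. The results are governed by an explicit number $S$, computed from the degradation rates, the Hill coefficients and the activation–repression pattern. If $S\neq1$, every slowly oscillating periodic solution of sufficiently large fold change is, on a logarithmic scale, close to a trapezoidal wave whose period, phases and amplitudes are given by a linear program. The error is bounded independently of all synthesis rates and delays, apart from a logarithmic factor at resonant degradation rates. Whenever the program predicts a large amplitude, an open set of initial functions converges to such solutions. For fixed delays, the period of slow oscillations is bounded over all synthesis rates if $S<1$ and unbounded if $S>1$. For genes with a common Hill coefficient of at least two and common degradation rates, mRNA decaying faster than protein, it is bounded exactly when the ring contains a single repressor.

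## 1 Introduction

Cells keep time with rings of genes that regulate one another. Examples are the Repressilator (Elowitz and Leibler, 2000) and the Hes7 segmentation clock (Hirata et al., 2004). To understand or design such a clock, one needs to know how its period, phases and amplitudes follow from the kinetic constants.

The existence of oscillations in these networks is well understood (Hastings et al., 1977; Mallet-Paret and Smith, 1990; Mallet-Paret and Sell, 1996; Ivanov and Lani-Wayda, 2024). Much less is known about their profiles. Hori and Hara (2012) obtained estimates for rings of any size by multivariable harmonic balance. Their frequency depends neither on the synthesis rates nor on the activation–repression pattern. They noted that accuracy is lost for strongly distorted waveforms, and they left the reliable computation of amplitudes open.

Strongly distorted oscillations have been studied circuit by circuit. Approximate formulas for the Repressilator appear in Kut et al. (2009). Woller et al. (2013) treated a strong feedback limit of the Goodwin oscillator, and Glyzin et al. (2017) constructed a relaxation cycle of the Repressilator in a singular limit. Jörg (2017) proved amplitude bounds that do not involve the delay. Piecewise linear limits in logarithmic variables are familiar from the delayed logistic equation (Fowler, 1982), and Mallet-Paret and Nussbaum (2003) described limiting profiles of state-dependent delay equations by max-plus equations. We know of no earlier formula for general Hill networks with an error bound that is uniform in the synthesis rates and delays.

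This paper has two aims. The first is to provide such a formula for slow oscillations of large fold change. We replace sinusoids by trapezoids in the logarithm of the concentration, and the balance equations then reduce to a linear program. Outside a critical case $S=1$, we prove that its solution describes the true oscillations. The Hill coefficients are fixed and need not be large.

The second aim is to decide when the synthesis rates control the period. If $S<1$, they cannot raise the period of a slow oscillation above $2\tau/(1-S)$, up to the error term, where $\tau$ is the total delay. If $S>1$, they can raise it without limit, even with no delay. Every ring with one repressor has $S<1$. The Repressilator with Hill coefficient two has $S=1$ and is treated separately.

The paper is organized as follows. Section 2 describes the model, and Section 3 formulates the trapezoid balance. The main theorems are given in Section 4. Section 5 applies them to rings of repressors and to Hes7. Section 6 discusses their biological meaning, and Section 7 concludes.

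## 2 Model Description and Slow Oscillations

### 2.1 Dynamical model

We consider positive solutions of

$$\dot r_i=-a_ir_i+\beta_if_i\big(p_{i-1}(t-\tau_{p_{i-1}})\big),\qquad \dot p_i=-b_ip_i+c_ir_i(t-\tau_{r_i}),\tag{1}$$

with $i$ taken modulo $N\ge1$. Here $r_i$ and $p_i$ are the mRNA and protein concentrations, all rates are positive, and the delays are nonnegative with sum $\tau$. The regulation is $f_i(p)=1/(1+p^{-\delta_i\nu_i})$ with $\nu_i>0$, where $\delta_i=+1$ for activation and $\delta_i=-1$ for repression.

**Assumption 1.** *$\prod_i\delta_i=-1$ and $\prod_i\nu_i>1$.*

This is assumed throughout. Put $R_i=c_i\beta_i/(a_ib_i)$. The positive equilibrium $p_i^*=R_if_i(p_{i-1}^*)$ is unique. Let $q_i=f_i(p^*_{i-1})$ be the promoter activities at equilibrium. Every $q\in(0,1)^N$ arises from suitable synthesis rates, namely $R_i=f_{i+1}^{-1}(q_{i+1})/q_i$.

We call $(N,\delta_i,\nu_i,a_i,b_i)$ the *structure* of the network. **The letter $K$, with or without a subscript, denotes positive constants that depend only on the structure.** The norm $\|\cdot\|$ is the maximum norm.

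We unroll the ring into a chain $x_k$, $k\in\mathbb Z$, which repeats after $n=2N$ steps, as in Table 1.

Table 1: The chain, with $\Theta_0=0$ and $\sigma_0=1$.

| $k$ | $x_k$ | $d_k$ | $\mu_k$ | $\Theta_k-\Theta_{k-1}$ | $\sigma_k/\sigma_{k-1}$ |
|---|---|---|---|---|---|
| $2i-1$ | $r_i$ | $a_i$ | $\nu_i$ | $\tau_{p_{i-1}}$ | $\delta_i$ |
| $2i$ | $p_i$ | $b_i$ | $1$ | $\tau_{r_i}$ | $1$ |

An index is *rising* if $\sigma_k=1$ and *falling* otherwise. Note that $\sigma_{k+n}=-\sigma_k$. The variables $z_k(t)=\sigma_k\ln(x_k(t+\Theta_k)/x_k^*)$ satisfy

$$\dot z_k=\Phi_k(w_k-z_k),\qquad w_k=g_k(z_{k-1}),\qquad z_{k+n}(t)=-z_k(t+\tau),\tag{2}$$

where $\Phi_k(x)=\sigma_kd_k(e^{\sigma_kx}-1)$, $g_{2i}(z)=z$, and

$$g_k(z)=-\sigma_k\ln\big(q_i+(1-q_i)e^{-\sigma_k\nu_iz}\big)\qquad(k=2i-1).$$

Set $C_k=\ln(1/q_i)$ if $k=2i-1$ is rising, and $C_k=\infty$ for all other $k$. Write $C_{\min}=\min_kC_k$. Then $g_k(0)=0$, $0<g_k'\le\mu_k$, $g_k<C_k$ and $g_{k+n}(z)=-g_k(-z)$. If all $q_i\le1/2$, we also have

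$$\min\{\mu_kz,C_k\}-1\le g_k(z)\le\max\{\mu_kz,-C_{k-n}\}+1.\tag{3}$$

### 2.2 Slow oscillations

A nonconstant periodic solution with minimal period $T$ is *slow* if there is a nondecreasing sequence $e_k$, with $e_{k+2n}+2\tau=e_k+T$, such that $z_k$ is nondecreasing on

$$J_k=[e_k,\ e_{k+n}+\tau].$$

In other words, a single extremum travels around the ring. This is the basic oscillation pattern of negative feedback loops (Hastings et al., 1977; Pigolotti et al., 2007). Faster periodic solutions are not considered here.

We call the restriction of $z_k$ to $J_k$ the *edge* $k$, and denote its final value by $A_k$. Its initial value is $-A_{k-n}$. Thus $A_k$ is the logarithmic height of a peak if $k$ is rising, and the logarithmic depth of a trough if $k$ is falling. The edges $k$ and $k+n$ together form one period of $x_k$.

By (2), $z_k\le w_k$ on $J_k$, with equality at both ends. The input $w_k$ is nondecreasing on $J_k\cap J_{k-1}$ and nonincreasing on the rest of $J_k$.

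We use the following result of Mallet-Paret and Smith (1990) for $\tau=0$ and Mallet-Paret and Sell (1996) for $\tau>0$.

> **(PB)** If the $\omega$-limit set of a bounded solution of (2) contains no equilibrium, it is a periodic orbit. Each component of this orbit has one local maximum and one local minimum per minimal period.

## 3 Trapezoid Balance for Biochemical Oscillators

### 3.1 The balance equations

We first define the quantities in the prediction and explain their meaning. The justification follows in Section 4.

Regulation multiplies a logarithmic slope by at most $\mu_k$, and no concentration can fall faster than it is degraded. This suggests the slopes

$$s_k=\min\{d_j\mu_{j+1}\cdots\mu_k:\ k-2n<j\le k,\ j\text{ falling}\},\qquad \hat s_k=\mu_ks_{k-1}.$$

By Assumption 1, $s_k=\hat s_k$ for rising $k$ and $s_k=\min\{d_k,\hat s_k\}$ for falling $k$. We call $k$ *free* if it is falling and $\hat s_k\ge d_k$, and *driven* otherwise. Put

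$$\kappa_k=\frac1{s_k}-\frac1{\hat s_k}\ge0,\qquad \lambda_k=\frac1{s_k}+\frac1{s_{k+n}},\qquad\hat\lambda_k=\frac1{s_k}+\frac1{\hat s_{k+n}}.$$

Since $\prod\nu_i>1$, some $\kappa_k$ is positive.

The structure is *resonant* if $\hat s_k=d_k$ for some falling $k$. This is nongeneric, since it requires a ratio of two degradation rates to equal a possibly empty product of Hill coefficients. Define $\varepsilon(x)=\ln(e+x)$ for a resonant structure and $\varepsilon(x)=1$ otherwise.

Suppose that an edge starts together with its input at the level $-A_{k-n}$, and that their slopes are $s_k$ and $\hat s_k$. The edge then crosses zero later than its input by $\kappa_kA_{k-n}$. For trapezoidal waves, the plateau at the end of edge $k$ therefore has length

$$F_k(A)=\tau+\sum_{j=k+1}^{k+n}\kappa_jA_{j-n}-\lambda_kA_k=\tau+\sum_{j=k+1}^{k+n-1}\kappa_jA_{j-n}-\hat\lambda_kA_k .$$

An edge either reaches the extreme level of its input or is cut off without a plateau. This gives the balance equations

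$$E_k(A):=\min\{\mu_kA_{k-1}-A_k,\ C_k-A_k,\ F_k(A)\}=0 .\tag{4}$$

Each $E_k$ is concave, and it is nondecreasing in every entry other than $A_k$. The set of $2n$-periodic $A\ge0$ with all $E_k(A)\ge0$ contains $0$, is compact, and is closed under entrywise maxima. It thus has a greatest element $A^\circ$, and maximality implies that $A^\circ$ solves (4).

> **Trapezoid balance.** Compute $A^\circ$ from the linear program
> $$\text{maximize }\sum_{k=1}^{2n}A_k\quad\text{subject to}\quad0\le A_k\le\min\{\mu_kA_{k-1},C_k\},\quad F_k(A)\ge0 .\tag{5}$$
> The predicted crossing times, period and edges are
> $$\phi^\circ_k=\sum_{j=1}^k\kappa_jA^\circ_{j-n},\qquad T^\circ=2\tau+\phi^\circ_{2n},\qquad z_k^\circ(t)=\max\big\{-A^\circ_{k-n},\min\{A_k^\circ,s_k(t-\phi_k^\circ)\}\big\}.$$

We will use repeatedly that $0\le A_k\le\mu_kA_{k-1}$ for all $k$ implies $\|A\|\le K\min_kA_k$.

### 3.2 The asymmetry index

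Each protein has one rising and one falling index modulo $2n$. Let $s^\uparrow$ and $s^\downarrow$ be the corresponding slopes. Summing over the proteins that act as repressors, define

$$S=\sum_{\text{repressors}}\frac{s^\uparrow-s^\downarrow}{s^\uparrow+s^\downarrow}.\tag{6}$$

**Lemma 1.** *There is a positive $2n$-periodic vector $v$, depending only on the structure, such that*

$$v_k\le\mu_kv_{k-1},\qquad\sum_{k=1}^{2n}\kappa_kv_{k-n}=S,\qquad F_k(\theta v)=\tau+\theta\,\frac{S-1}2 .$$

*In particular, $S>0$.*

**Proof.** We have $\lambda_k=\lambda_{k-1}/\mu_k+\kappa_k+\kappa_{k+n}$. Hence $\rho_k:=\mu_k/\lambda_{k-1}-1/\lambda_k$ is nonnegative, and it is positive if $\kappa_k>0$. Consider the backward recursion $v_{k-1}=v_k/\mu_k$ for rising $k$ and $v_{k-1}=(v_k+\rho_k)/\mu_k$ for falling $k$. It contracts over one period, so it has a unique periodic solution, which is positive. Both $v_k+v_{k+n}$ and $1/\lambda_k$ are periodic solutions of $y_{k-1}=(y_k+\rho_k)/\mu_k$, so they are equal.

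Let $S'=\sum_{k=1}^{2n}\kappa_kv_{k-n}$. Then $F_k(v)+F_{k+n}(v)=2\tau+S'-1$ for every $k$. For rising $k$,

$$F_k(v)-F_{k-1}(v)=(\kappa_{k+n}-\lambda_k+\lambda_{k-1}/\mu_k)v_k=0 .$$

The preceding identity transfers this to falling $k$. Thus $F_k(v)=\tau+(S'-1)/2$ for all $k$.

It remains to show that $S'=S$. The recursion for rising indices gives

$$S'=\sum_{k\text{ falling}}\Big(\frac{v_{k-n}}{s_k}-\frac{v_{k-n-1}}{s_{k-1}}\Big)-\sum_{k\text{ rising}}\Big(\frac{v_k}{s_k}-\frac{v_{k-1}}{s_{k-1}}\Big),$$

where each term of the second sum is zero. After telescoping, only indices with $\sigma_{k+1}\ne\sigma_k$ remain. These are the indices of the repressors, and each contributes $-\sigma_k(v_k+v_{k-n})/s_k=-\sigma_ks_{k+n}/(s_k+s_{k+n})$. Their sum is (6). □

**Lemma 2.**

*(a) If $S<1$, then $A^\circ\le\frac{2\tau}{1-S}v$ and $T^\circ\le\frac{2\tau}{1-S}$, with equality when $C_{\min}\ge\frac{2\tau}{1-S}\|v\|$.*

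*(b) If $S\ge1$, then $C_{\min}/K\le\|A^\circ\|\le KC_{\min}$.*

*(c) There is a positive $2n$-periodic vector $u$, depending only on the structure, with $u_k+1\le\mu_ku_{k-1}$. If $S\ne1$, it can be chosen so that all $E_k(Mu)\ge M$ whenever $0<M\le\|A^\circ\|/K$.*

**Proof.** (a) At an index where $A_k^\circ/v_k$ attains its maximum $\theta$, we have $0\le F_k(A^\circ)\le F_k(\theta v)$. Hence $\theta\le2\tau/(1-S)$. Under the stated condition, the upper bound is itself feasible.

(b) The vector $C_{\min}v/\|v\|$ is feasible, and $\min_kA^\circ_k\le C_{\min}$.

(c) Take the periodic solution of $u_{k-1}=(u_k+1)/\mu_k$. The constraints involving $C_k$ hold because $C_{\min}\ge\|A^\circ\|/K$. If $S<1$, then $F_k(Mu)\ge\tau-KM$, and $\tau\ge\|A^\circ\|/K$ by (a). If $S>1$, add to $u$ a multiple of $v$ so large that $F_k(u)\ge\tau+1$. □

## 4 Profiles of Oscillations

### 4.1 Transmission of an edge

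We first observe that, for some $K_0\ge1$,

$$\dot z_k\le s_k\ \text{ on }J_k,\qquad\text{and}\qquad w_k-z_k<K_0\ \text{ on $J_k$ if $k$ is driven.}\tag{7}$$

For free $k$ this follows from $\Phi_k<d_k$. For driven $k$ we argue by induction from a free index. The difference $x=w_k-z_k$ starts at zero and satisfies $\dot x\le s_k-\Phi_k(x)$, so $x\le\Phi_k^{-1}(s_k)$.

The main task is to show that edges travel at nearly these maximal slopes. By (7), the function $\phi_k(t)=t-z_k(t)/s_k$ is nondecreasing on $J_k$, and its increase is the time lost against a straight edge.

Fix $G>K_0$ and a positive $2n$-periodic vector $\alpha$ with

$$\alpha_k+3G\le B_k:=\min\{\mu_k\alpha_{k-1},C_k\}.\tag{8}$$

This forces $q_i\le1/2$. Call edge $k$ *high* if $A_k>\alpha_k+G$. With $t$ ranging over $J_k$, put

$$\phi_k^-=\inf\{\phi_k(t):z_k(t)\ge-\alpha_{k-n}\},\qquad\phi_k^+=\sup\{\phi_k(t):z_k(t)\le\alpha_k\},\qquad D_k=\phi_k^+-\phi_k^- .$$

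These definitions give

$$\min\{\alpha_k,s_k(t-\phi_k^+)\}\le z_k(t)\le\max\{-\alpha_{k-n},s_k(t-\phi_k^-)\}\qquad(t\in J_k).\tag{9}$$

By (3), it follows that for $t\in J_{k-1}$

$$\min\{B_k,\hat s_k(t-\phi^+_{k-1})\}-1\le w_k(t)\le\max\{-B_{k-n},\hat s_k(t-\phi^-_{k-1})\}+1 .\tag{10}$$

The upper bound persists on the rest of $J_k$, where $w_k$ is nonincreasing.

**Lemma 3.** *Suppose that the edges $k-n,\dots,k-1$ are high and that $D_{k-1}\le D$, where $D\ge0$. Let $\epsilon\ge\varepsilon(\|\alpha\|)$. The following hold with constants independent of $\alpha$ and $G$.*

*(a) $\phi_j^-\ge\phi^-_{j-1}+\kappa_j(\alpha_{j-n}+G)-K$ for $k\le j<k+n$.*

*(b) If edge $k$ is high, then*

$$D_k\le\max\{0,D-\kappa_kG\}+K_1\epsilon,\qquad\phi_k^+\le\phi^+_{k-1}+\kappa_kA_{k-n}+K\varepsilon(A_{k-n}+\|\alpha\|).$$

*(c) Either $A_k>B_k-2G$, or $F_k(\alpha)\le\hat\lambda_k(A_k-\alpha_k)+D+K\epsilon$.*

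**Proof.** (a) We may assume $\phi_j^-<\infty$. Put $y=\alpha_{j-n}+G$. Edge $j$ passes the level $-y$ at some time $t$, and $w_j(t)\ge-y>-B_{j-n}+1$. By (10), $t\ge\phi^-_{j-1}-(y+1)/\hat s_j$. Now use $\phi_j^-\ge\phi_j(t)=t+y/s_j$.

The other two parts rest on one estimate. Let $t'\le t$ lie in $J_k$, and put $Z=z_k(t)+K_0$. Assume that $Z\le B_k-1$, and that either $t\in J_{k-1}$ or $w_k(t)\ge Z$. We claim that

$$\phi_k(t)\le\max\{\phi_k(t'),\ \phi^+_{k-1}-\kappa_kz_k(t')\}+K\varepsilon\big(z_k(t)-z_k(t')\big).\tag{11}$$

Let $\ell(\xi)=\hat s_k(\xi-\phi^+_{k-1})-1$. By (10) and the monotonicity of $w_k$ after $J_{k-1}$, we have $w_k\ge\min\{Z,\ell\}$ on $[e_k,t]$.

If $k$ is driven, then $w_k(t)<Z$ by (7). Hence $\ell(t)<Z$, which gives (11).

If $k$ is free, write $d=d_k=s_k$. Equation (2) gives

$$e^{d\phi_k(t)}=e^{d\phi_k(t')}+\int_{t'}^td\,e^{d\xi-w_k(\xi)}\,\mathrm d\xi .$$

The set where $w_k\ge Z$ contributes at most $e^{dt-Z}=e^{-K_0}e^{d\phi_k(t)}$, which we absorb into the left side. Elsewhere $\ell<Z$ and $w_k\ge\max\{z_k(t'),\ell\}$. The function $d\xi-\max\{z_k(t'),\ell(\xi)\}$ has its maximum where $\ell=z_k(t')$, with value $d(\phi^+_{k-1}-\kappa_kz_k(t'))+d/\hat s_k$. Its slope is $d$ before this point and $d-\hat s_k\le0$ after it. If $\hat s_k>d$, the integral is at most $K$ times the exponential of the maximum. If $\hat s_k=d$, the condition $\ell<Z$ limits the flat part to length $(Z-z_k(t'))/d$. Taking logarithms proves (11).

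(b) Let $t$ be the last time in $J_k$ with $z_k=\alpha_k$. If $t\notin J_{k-1}$, then $w_k(t)\ge A_k\ge Z$, so (11) applies. Take for $t'$ the first time with $z_k=-\alpha_{k-n}$. By (a),

$$\max\{\phi_k^-,\ \phi^+_{k-1}+\kappa_k\alpha_{k-n}\}\le\phi_k^-+\max\{0,D-\kappa_kG\}+K,\tag{12}$$

and the first inequality follows. For the second, take $t'=e_k$. Since $w_k(e_k)=-A_{k-n}<Z$, we have $\ell(e_k)\le-A_{k-n}$. Hence $\phi_k(e_k)\le\phi^+_{k-1}+\kappa_kA_{k-n}+K$.

(c) Suppose that $A_k\le B_k-2G$. Let $t\in J_k$ be the first time, not before the end of $J_{k-1}$, at which $w_k\le A_k+K_0$. Then $t-\tau\in J_{k+n-1}$ and $w_{k+n}(t-\tau)\ge-A_k-K_0>-B_k+1$. Applying (10) to the index $k+n$, we get

$$\phi_k(t)\ge t-A_k/s_k\ge\phi^-_{k+n-1}+\tau-\hat\lambda_kA_k-K .$$

In particular $\phi^-_{k+n-1}$ is finite. By (a), so is $\phi_k^-$, and

$$\phi_k(t)\ge\phi_k^-+F_k(\alpha)-\hat\lambda_k(A_k-\alpha_k)-K .$$

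On the other hand, $\phi_k(t)\le\phi_k^-+D+K\epsilon$. This is immediate if $z_k(t)<-\alpha_{k-n}$. Otherwise it follows from (11), whose hypotheses hold by the choice of $t$, together with (12). □

Part (b) contains the mechanism behind the uniform error bound. Each stage adds only a small amount to the lost time, while a stage with $\kappa_k>0$ removes up to $\kappa_kG$ of it.

### 4.2 The period, phase and amplitude

**Proposition 1.** *Let $S$ be arbitrary. Every slow periodic solution with $\|A\|\ge K$ satisfies, with $\epsilon=\varepsilon(\|A\|)$,*

$$|E_k(A)|\le K\epsilon,\qquad\Big|T-2\tau-\sum_{k=1}^{2n}\kappa_kA_{k-n}\Big|\le K\epsilon.\tag{13}$$

*Moreover, there are times $\varphi_k$ with $|\varphi_k-\varphi_{k-1}-\kappa_kA_{k-n}|\le K\epsilon$ such that, on $J_k$, the function $z_k$ is within $K\epsilon$ of $\max\{-A_{k-n},\min\{A_k,s_k(t-\varphi_k)\}\}$.*

**Proof.** Since $z_k=w_k$ at the end of $J_k$, we have $A_k\le g_k(A_{k-1})$. If one $A_k$ were nonpositive, all would be, and the solution would be constant. Thus $0<A_k\le\min\{\mu_kA_{k-1},C_k\}$.

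Fix $m$ with $\kappa_m>0$. Take $G=K_2\epsilon$, where $K_2>K_0$ and $\kappa_mK_2\ge4nK_1$. With $u$ from Lemma 2(c), set

$$\alpha=(1-\theta)A+3Gu,\qquad\theta=3G(1+\|u\|)/\min_kA_k .$$

For large $\|A\|$ we have $\theta<1$. Then (8) holds and $3G\le A_k-\alpha_k\le K\epsilon$, so all edges are high.

Periodicity gives $\phi^\pm_{k+2n}=\phi^\pm_k+T-2\tau$. Applying Lemma 3(b) over one period, we find

$$D_m\le\max\{0,\ D_m+(2n-1)K_1\epsilon-\kappa_mG\}+K_1\epsilon .$$

By the choice of $G$, this forces $D_m\le K_1\epsilon$. Hence $0\le D_k\le2nK_1\epsilon$ for all $k$.

Put $\varphi_k=\phi_k^-$. Parts (a) and (b) of Lemma 3 give the estimate for $\varphi_k-\varphi_{k-1}$, and summation gives the estimate for $T$. The shape of the edges follows from (9).

At the end $t$ of $J_k$ we have $\varphi_k\le t-A_k/s_k$ and $\varphi_{k+n}\ge t-\tau+A_k/s_{k+n}$. Subtraction yields $F_k(A)\ge-K\epsilon$, so $E_k(A)\ge-K\epsilon$. Either alternative of Lemma 3(c) yields $E_k(A)\le K\epsilon$. □

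**Theorem 1.** *Consider the network (1) with $S\ne1$. There are constants $K_*$ and $K$, depending only on the structure, such that the following holds for all synthesis rates, all delays and every slow periodic solution.*

*(i) If $\|A\|\ge K_*$, then after a translation of time*

$$|T-T^\circ|+\|A-A^\circ\|+\max_{1\le k\le2n}\ \max_{t\in J_k}|z_k(t)-z_k^\circ(t)|\le K\varepsilon(\|A^\circ\|).$$

*(ii) If $\|A\|<K_*$, then $2\tau\le T\le2\tau+K$.*

**Proof.** (i) We use the bound of Hoffman (1952): the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its inequalities, and the constant depends only on the coefficient matrix. In (5) this matrix depends only on the structure.

By (13), $A$ is within $K\epsilon$ of a feasible point, so $A\le A^\circ+K\epsilon$. If $K_*$ is large, this also gives $\|A\|\le2\|A^\circ\|$, and hence $\epsilon\le K\varepsilon(\|A^\circ\|)$.

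For the reverse inequality we use a sliding argument in the manner of Krasnosel'skii (1964). Choose $M=K\epsilon$ larger than every $E_k(A)$. Let $\mathcal Q$ be the polyhedron of all $y\ge0$ with $E_k(y)\ge M$ for every $k$. For large $K_*$, Lemma 2(c) gives $Mu\in\mathcal Q$, and also $Mu\le A$. By Hoffman's bound, $\mathcal Q$ contains a point $y^*$ within $KM$ of $A^\circ$.

If $y\in\mathcal Q$ and $y\le A$, then $y_k<A_k$ for all $k$, since equality would give $E_k(A)\ge E_k(y)\ge M$. The segment from $Mu$ to $y^*$ therefore stays below $A$. Hence $A\ge A^\circ-K\epsilon$, and the remaining estimates follow from Proposition 1.

(ii) The bound $T\ge2\tau$ follows from the definition of a slow solution. Let $X=p_N/p_N^*-1$, with positive and negative parts $X^\pm$. Let $H$ be the impulse response of $e^{-s\tau}\prod_{k=1}^nd_k/(s+d_k)$. On the range of the solution, the regulation functions, normalized at the equilibrium, have slopes of modulus at most $K$, uniformly in $q$. Since the feedback is negative, $X^\pm\le KH*X^\mp$.

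Choose the time origin so that $X\ge0$ on $[0,W]$ and $X\le0$ on $[W,T]$. Put $\theta=\min_kd_k/2$ and $I^\pm=\int_0^Te^{\theta t}X^\pm\,\mathrm dt>0$. Causality, periodicity and $\int e^{\theta t}H\,\mathrm dt\le2^ne^{\theta\tau}$ give

$$I^-\le\frac{Ke^{\theta\tau}}{1-e^{-\theta T}}\,I^+,\qquad I^+\le\frac{Ke^{\theta\tau}e^{-\theta T}}{1-e^{-\theta T}}\,I^- .$$

Multiplying, we obtain $\sinh(\theta T/2)\le Ke^{\theta\tau}$, so $T\le2\tau+K$. □

We call the solutions in case (i) *large*. The theorem gives their period, phases and logarithmic amplitudes up to an additive error. For a nonresonant structure, it therefore gives the concentrations themselves up to a constant factor.

### 4.3 Existence and the threshold

**Theorem 2.** *Consider the network (1) with $S\neq1$. If $\|A^\circ\|\ge K$, there is a nonempty open set of initial functions each of whose solutions converges to the orbit of a large slow periodic solution.*

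The proof is given in Appendix A. It does not require the equilibrium to be unstable.

**Theorem 3.** *Consider the network (1).*

*(a) Let $S<1$. For all synthesis rates, every slow periodic solution satisfies*

$$T\le\frac{2\tau}{1-S}+K\varepsilon(\tau),\qquad\|A\|\le K(1+\tau).$$

*If $\tau\ge K$ and $C_{\min}\ge K\tau$, large solutions exist and satisfy $|T-2\tau/(1-S)|\le K\varepsilon(\tau)$.*

*(b) Let $S>1$. For every $\tau\ge0$ and $C_{\min}\ge K$, large solutions exist and satisfy*

$$C_{\min}/K\le T-2\tau\le KC_{\min}.$$

*In particular, the period is unbounded as the synthesis rates vary.*

**Proof.** Combine Theorems 1 and 2 with parts (a) and (b) of Lemma 2. In (b), $T^\circ-2\tau$ lies between $\|A^\circ\|/K$ and $K\|A^\circ\|$, and it dominates the error term. As noted in Section 2.1, $C_{\min}$ can be made arbitrarily large. □

**Remark 1.** Every term of (6) is less than one. A ring with a single repressor thus falls under (a), whatever its length, Hill coefficients and degradation rates.

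## 5 Applications to Biochemical Oscillators

In this section $a_i=a$, $b_i=b$ and $\nu_i=\nu>1$ for all genes, and $d=\min\{a,b\}$. Suppose that the repressors divide the ring into segments of $n_1,\dots,n_m$ genes, each ending with a repressor. The $j$-th repressor has $s^\downarrow=d$ and $s^\uparrow=\nu^{n_j}d$, so

$$S=\sum_{j=1}^m\frac{\nu^{n_j}-1}{\nu^{n_j}+1}.\tag{14}$$

### 5.1 Repressilator and Pentilator

The rearranged Pentilator of Hori and Hara (2012) has $\nu=2$ and segments of lengths $1,2,2$. Thus $S=23/15$, and its period is unbounded as the synthesis rates vary, although its harmonic balance period is constant.

For a ring of $N$ identical repressors, $S=N(\nu-1)/(\nu+1)$. The threshold is therefore

$$\nu=\frac{N+1}{N-1}.$$

Every peak in (5) is at most $C_{\min}$, and the coefficients $\kappa_k$ of one gene sum to $(1-\nu^{-2})/d$. Together with Lemma 2(a), this bounds $T^\circ$ from above. By symmetry, the largest feasible multiple of $v$ attains the bound. Hence

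$$T^\circ=\min\Big\{\frac{2\tau}{1-S},\ \ 2\tau+\frac Nd\big(1-\nu^{-2}\big)C_{\min}\Big\},\tag{15}$$

where the first entry is omitted if $S\ge1$. As $R\to\infty$, the second entry equals $2\tau+(N/d)(1-1/\nu)\ln R+o(1)$.

The classical Repressilator, with $N=3$ and $\nu=2$, lies exactly on the threshold. Terms of order one then decide the outcome, and the mRNA stage makes the amplitude grow until the promoters saturate.

**Proposition 2.** *Consider three identical repressors with $\nu=2$, $a>b$ and fixed delays. For large $R$, a nonempty open set of initial functions converges to slow periodic orbits with*

$$T=\frac{3}{2b}\ln R+O\big(\varepsilon(\ln R)\big).$$

The proof is given in Appendix B.

**Corollary 1.** *Let the genes share $a>b$ and $\nu\ge2$, and fix the delays. The periods of the slow periodic solutions are bounded over all synthesis rates if and only if the ring has exactly one repressor.*

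**Proof.** If $m=1$, then $S<1$. If $m\ge3$, then (14) gives $S\ge1$, with equality only for $N=3$ and $\nu=2$. Apply Theorem 3 and Proposition 2. □

### 5.2 Somitogenesis clock

The Hes7 model has $N=1$ and $\nu=2$, so $S=1/3$. For strong transcription and long delay, its period is close to three times the delay. The next term can also be computed.

**Proposition 3.** *Let $N=1$, $\nu=2$ and $a>b$. If $\tau\to\infty$ and $Re^{-2b\tau}\to\infty$, then large solutions exist and satisfy*

$$T=3\tau+\frac1b\ln\frac{a+2b}{a-b}+o(1).\tag{16}$$

The proof is given in Appendix C.

**Remark 2.** Formula (16) is asymptotic, but it is already accurate for the published Hes7 rates $a=0.231$ and $b=0.0347$ min$^{-1}$. The errors reported in Appendix C of Hori and Hara (2012) imply a simulated period of 160.8 min at $\tau=50$ min. Table 2 compares the estimates with this value.

Table 2: Estimates of the Hes7 period at $\tau=50$ min.

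| Estimate | Period [min] | Relative error |
|---|---|---|
| Hirata et al. (2004) | 146.0 | −9.2 % |
| Harmonic balance | 150.7 | −6.3 % |
| Formula (16) | 162.3 | +0.9 % |

## 6 Biological Insights

The following statements concern large solutions with $S\ne1$, and hold up to the error in Theorem 1.

**Frequency:** The period is twice the total delay plus the lags caused by degrading the peaks. A longer cycle gives the repressors time to fall further. This raises the next peaks, which lengthens the cycle again. By Lemma 1, $S$ is the gain of this loop. For $S<1$ it amplifies the delay by a factor of at most $1/(1-S)$. For $S>1$ it is stopped only by saturation of the promoters.

Since $A^\circ$ is the greatest feasible point of (5), $T^\circ$ is concave and nondecreasing in $\tau$ and the $C_k$. Its slope in $\tau$ is at least two.

**Phase:** Apart from the explicit delays, a rising edge is passed on without lag. A falling edge lags by $\kappa_k$ times the height of the preceding peak. Genes with equal degradation rates thus need not contribute equal shares of the phase, as they do in harmonic balance.

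**Amplitude:** By (13), $T-2\tau$ is a fixed linear combination of the logarithms of the peaks, measured relative to equilibrium. Lengthening the period through the synthesis rates therefore requires exponentially larger fold changes. This quantifies the difficulty of tuning negative feedback oscillators that Tsai et al. (2008) observed numerically.

## 7 Conclusion

For $S\neq1$, the profiles of large slow oscillations in cyclic Hill networks are determined by a linear program. The error does not grow with the synthesis rates or the delays, apart from a logarithmic factor at resonance. The value $S=1$ separates networks whose period is limited by the delay from networks whose period can be increased indefinitely by the synthesis rates.

Several questions remain open. We have not proved that the large periodic orbit is unique, and we have not excluded the coexistence of small ones. In the case $S=1$, the period has been determined only for the Repressilator. We have also made no attempt to optimize the constants.

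## A Proof of Theorem 2

**Step 1: the order of the edges.** Shift the index so that $\kappa_0>0$. Regard (2) as a system for $z_0,\dots,z_{n-1}$, with $z_{-1}(t)=-z_{n-1}(t-\tau)$. For $P>0$, take $z_0(0)=-P$ and $z_k(0)=g_k(z_{k-1}(0))$ for $0<k<n$, with $z_{n-1}$ constant on $[-\tau,0]$. For large times this defines a solution of (1).

The solution is bounded. Indeed, the concentrations are bounded above because $f_i<1$. A repressed gene is then transcribed at a rate bounded below, and positive lower bounds pass around the ring.

Differentiating (2) gives $\ddot z_k=\Phi_k'\cdot(g_k'\dot z_{k-1}-\dot z_k)$. Suppose that $\dot z_k$ vanishes at some time and that $\dot z_{k-1}$ is positive just afterwards. Then $\dot z_k$ becomes positive, and it stays so up to and including the next zero of $\dot z_{k-1}$.

Put $e_0=\dots=e_{n-1}=0$. Recursively, let $t_k$ be the first zero of $\dot z_k$ after $e_k$, and set $e_{k+n}=t_k-\tau$. The input $w_0$ is a positive constant on $[0,\tau]$, so $\dot z_0>0$ there and $e_n>0$. By induction the $t_k$ increase strictly, and

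$$e_{k-1}<e_k\le t_{k-n}<t_{k-1}\qquad(k\ge n).$$

Thus $\dot z_k>0$ inside $J_k=[e_k,t_k]$, and the zeros $t_k$ are simple. If some $t_k$ is infinite, the recursion ends with $n$ unbounded edges. The solution is then eventually monotone and tends to the equilibrium, and we set $A_k=0$ for these edges.

The proofs of (7) and Lemma 3 did not use periodicity. They apply to the present edges, bounded or not, with $A_{k-n}:=-z_k(0)$ for $0\le k<n$. Only $k=0$ needs a comment, which is made below.

**Step 2: all edges are high.** Take $\alpha=Mu$, $\epsilon=\varepsilon(\|\alpha\|)$ and $G=K_2\epsilon$, where $K_2>K_0$ and $\kappa_0K_2\ge4nK_1$. Choose the constant $M$ so large that $\|\alpha\|\ge K_*$ and that $M/\epsilon$ exceeds the constants arising below. If $\|A^\circ\|\ge KM$, Lemma 2(c) gives (8) and $F_k(\alpha)\ge M$.

Let $P=\alpha_{-n}+2G$. By (3), the values $A_{-n},\dots,A_{-1}$ are high, and $w_0\ge B_0-1$ on $J_{-1}:=[0,\tau]$. For $k=0$, estimate (11) therefore holds without the second entry of the maximum. Consequently Lemma 3(c) and the first inequality of Lemma 3(b) hold with $D=0$.

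Now suppose that all edges before $k$ are high and that $D_{k-1}\le4nK_1\epsilon$. If edge $k$ were not high, Lemma 3(c) would give $M\le F_k(\alpha)\le K\epsilon$, contrary to the choice of $M$. So it is high, and in particular $t_k<\infty$. By Lemma 3(b), $D_k$ grows by at most $K_1\epsilon$ per step, and it is at most $K_1\epsilon$ whenever $2n$ divides $k$. This closes the induction.

**Step 3: the limit.** Each edge crosses $[-\alpha_{k-n},\alpha_k]$ in bounded time, so the equilibrium is not in the $\omega$-limit set. By (PB), this set is a nonconstant periodic orbit. The lengths of the $J_k$ are bounded, since no component of this orbit is monotone on arbitrarily long intervals.

Translate the edges $k+2nj$ by $e_{2nj}$, and let $j\to\infty$ along a subsequence. The limit is a periodic solution with edges in the required order and with $A\ge\alpha$. By the second part of (PB), two successive edges of a species fill one minimal period. The solution is thus slow and large.

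**Step 4: openness.** Let $m$ be a large multiple of $2n$. Both inductions can be restarted from finitely many strict conditions:

- the edges $m-n,\dots,m+n$ are bounded by simple zeros of the derivatives, in the order above;
- the edges $m-n,\dots,m$ are high;
- $D_m<2K_1\epsilon$.

These persist under a small perturbation of the state of (1) at an earlier time. □

## B Proof of Proposition 2

In this appendix and the next, we scale time so that $b=1<a$. Put

$$\psi(x)=\frac1{q+(1-q)x^2},\qquad h(t)=\frac a{a-1}(e^{-t}-e^{-at}),\qquad\gamma=\int_0^\infty h(t)e^{-2t}\,\mathrm dt=\frac a{3(a+2)} .$$

We use the identity

$$\int_{-\infty}^\infty\frac{e^t\,\mathrm dt}{(y_1e^{-t}+y_2e^{2t})^2}=\frac1{3y_1y_2}\qquad(y_1,y_2>0).\tag{17}$$

Let $X_0,X_1,\dots$ be consecutive proteins of the chain, starting at a falling index, and let $Y_i$ be their mRNAs. All are shifted in time as in (2) and divided by their equilibrium values. Then

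$$\dot Y_i=a(\psi(X_{i-1})-Y_i),\qquad\dot X_i=Y_i-X_i,\qquad X_{i+3}(t)=X_i(t+\tau).$$

In this appendix $K$ may also depend on $\tau$. Fix a small $\eta>0$ and define $L$ by $qe^{4L/3}=\eta$. Then $L\to\infty$ as $R\to\infty$, and we take $L$ large in terms of $\eta$.

Say that $(i,t_0)$ is *admissible* if $Y_i<\eta X_i$ on $[t_0,t_0+\tau]$ and, at time $t_0$,

$$X_i>e^L,\qquad X_{i+1}<1+\eta,\qquad Y_{i+1}<\eta,\qquad X_{i+2}>\gamma/2 .$$

We show that $(i+2,t_1)$ is then admissible for a later time $t_1$. Take $i=0$, $t_0=0$ and $W=\ln X_0(0)>L$.

Since $X_0\ge e^{W-t}$, variation of constants gives

$$X_1(t)\le(1+K\eta)\big(e^{-t}+\gamma e^{2(t-W)}\big)\qquad(t\ge0).$$

Hence $X_2\ge1/K$ on $[0,W+1]$. The function $\bar X=e^{W-L-t}+\gamma e^{2(t-W)}$ dominates the last bracket and satisfies $q\le K\eta\bar X^2$. Thus $\psi(X_1)\ge(1-K\eta)\bar X^{-2}$. The mass of $e^t\bar X^{-2}$ is concentrated at $t=W-L/3+O(1)$, so (17) yields

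$$X_2(t)\ge(1-K\eta)\frac{a+2}{a-1}\,e^{W+L-t}\quad(t\ge W-L/4),\qquad X_2(W-L/3+1)\ge\frac{e^{4L/3}}K .\tag{18}$$

It follows that $\psi(X_2)\le K$ on $[0,W+1]$ and $\psi(X_2)\le Ke^{-2L}$ on $[W-L/4,W+1]$. Together with the hypothesis on $Y_0$, this gives

$$e^{W-\tau-t}\le X_3(t)\le(1+K\eta)e^{W-\tau-t}\qquad(-\tau\le t\le W+1).\tag{19}$$

So $X_3(t_1)=1$ for some $t_1\in[W-\tau,W-\tau+K\eta]$. The same bounds on $\psi(X_2)$ and $a>1$ give $Y_3(t_1)<\eta$. Since $(a+2)/(a-1)>1$, (18) gives $X_2(t_1)>e^L$ for small $\eta$.

By (19), $X_1(t)\ge(1-K\eta)\gamma e^{2(t-W)}$ on $[W/2,W+1]$. Hence $X_4(t_1)=X_1(t_1+\tau)>\gamma/2$. For fixed $l>0$ and $t\in[t_1,t_1+\tau]$, we also get

$$Y_2(t)\le e^{-al}Y_2(t-l)+Ke^{4l},\qquad X_2(t)\ge\max\Big\{\frac{e^{-l}-e^{-al}}{a-1}\,Y_2(t-l),\ \frac{e^L}K\Big\}.$$

Choosing first $l$ and then $L$ large gives $Y_2<\eta X_2$ on this interval. Thus $(2,t_1)$ is admissible.

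For the solution of Appendix A, Step 1, with $P=L+1$, the pair $(0,0)$ is admissible. By (18) and boundedness, each of the three proteins exceeds $\eta/(Kq)$ at times with bounded gaps. The equilibrium is therefore not a limit point, and all edges are finite. Admissibility is an open condition. As in Steps 3 and 4, an open set of initial functions converges to slow periodic orbits, all of whose logarithmic peaks equal $C_{\min}+O(1)$.

Proposition 1 now gives $T=\frac94C_{\min}+O(\varepsilon(C_{\min}))$. Finally, $C_{\min}=\frac23\ln R+o(1)$. □

## C Proof of Proposition 3

Since $q\sim R^{-2/3}$, the hypothesis means $qe^{4\tau/3}\to0$. Hence $3\tau v$ is feasible in (5), and it equals $A^\circ$ by Lemma 2(a). Theorem 2 gives existence.

Let $X=p_1/p_1^*$ cross the value $1$ downward at $t=0$. By Theorem 1, $T=3\tau+O(\ln\tau)$. Up to $O(\ln\tau)$, the function $\ln X$ equals $2(t+2\tau)$ on $[-7\tau/3,-4\tau/3]$ and $-t$ on $[-4\tau/3,2\tau/3]$.

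We have $X=h*U$ with $U(t)=\psi(X(t-\tau))$. The preceding description gives

$$e^\xi U(\xi)\le\tau^K\max\{e^{-3\xi-4\tau},e^{3\xi-2\tau}\}\qquad(-4\tau/3\le\xi\le5\tau/3).\tag{20}$$

Put $I=\frac a{a-1}\int_{-\infty}^{-7\tau/6}e^\xi U(\xi)\,\mathrm d\xi$. For $t\ge-\tau$, the times $\xi\le-7\tau/6$ contribute $(1+o(1))Ie^{-t}$ to $X(t)$. By (20), the times in $[-7\tau/6,\tau/4]$ contribute $o(1)e^{-t}$. From $X(0)=1$ we conclude that $I=1+o(1)$, and that $X(t)=(1+o(1))e^{-t}$ on $[-\tau,\tau/4]$.

Therefore $U(\xi)=(1+o(1))e^{2(\xi-\tau)}$ on $[0,\tau]$, and

$$X(t)=(1+o(1))\big(e^{-t}+\gamma e^{2(t-\tau)}\big)\qquad(\tau/2\le t\le\tau).$$

On this interval $q=o(X^2)$, so $\psi(X)=(1+o(1))X^{-2}$.

By periodicity, $Ie^T=\frac a{a-1}\int_{-\infty}^{T-7\tau/6}e^\xi U(\xi)\,\mathrm d\xi$. The part with $\xi\le3\tau/2$ is $o(e^{3\tau})$ by (20) and $I=1+o(1)$. In the remaining part, $t=\xi-\tau$ ranges over $[\tau/2,\,5\tau/6+O(\ln\tau)]$. This interval carries all but a vanishing fraction of the integral (17) with $y_1=1$ and $y_2=\gamma e^{-2\tau}$. Hence

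$$e^T=(1+o(1))\frac a{a-1}\cdot\frac{e^{3\tau}}{3\gamma}=(1+o(1))\frac{a+2}{a-1}\,e^{3\tau}.$$

Restoring the time scale gives (16). □
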